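# SPARSE BAYESIAN LEARNING WITH MORE RELEVANT FEATURES THAN OBSERVATIONS: GLOBAL CONVERGENCE AND OPTIMAL SUPPORT RECOVERY

Claude

*Autonomous unpublished manuscript*

We study multi-task sparse Bayesian learning when the number $s$ of relevant features exceeds the number $n$ of observations per task. The method minimizes a nonconvex negative log marginal likelihood. Its existing finite-sample guarantees in this regime concern global minimizers under combinatorial constraints, and do not cover the points that algorithms return. We analyze the problem with nonnegativity as its only constraint. The tasks share one random spherical design with $d$ features, $s$ lies between $n$ and $n^2$ up to logarithmic factors, and the noise parameter exceeds the true noise variance by a small fraction of the signal power. Computationally, we prove that the objective has exactly one stationary point, and that the EM algorithm converges to it at a polynomial rate. Statistically, we prove that this point has exactly the true support once the number of tasks is of order $(s/n+1/\mathrm{SNR})^2\log d$. No estimator can improve this number by more than a constant factor. It can be far smaller than $n$, so the results hold even when the sample covariance matrix is highly rank deficient.

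## 1. Introduction.

Sparse Bayesian learning selects the features shared by $m$ regression tasks by solving

$$\min_{\gamma\ge0}\ \mathcal L(\gamma)=\log\det\Sigma_\gamma+\operatorname{tr}\big(\Sigma_\gamma^{-1}\widehat\Sigma\big),\qquad \Sigma_\gamma=\nu I+\sum_{j=1}^d\gamma_jx_jx_j^T. \tag{1.1}$$

Here $x_1,\dots,x_d\in\mathbb R^n$ are the columns of a design matrix $X$, the matrix $\widehat\Sigma=m^{-1}\sum_iy_iy_i^T$ is formed from the responses, and $\nu>0$ is a noise parameter. The variable $\gamma_j$ is the prior variance of feature $j$, and the feature is discarded when $\gamma_j=0$. The method, also called automatic relevance determination, goes back to MacKay (1992) and Tipping (2001). Its multi-task form is due to Wipf and Rao (2007).

Problem (1.1) can identify more than $n$ relevant features, because a covariance matrix has about $n^2/2$ free entries (Balkan et al., 2014; Pal and Vaidyanathan, 2015). This property is used in source localization and in wireless activity detection. Koochakzadeh et al. (2018) and Khanna and Murthy (2022) proved recovery guarantees for global likelihood maximizers over constrained sets of sparse vectors. Chen et al. (2022) studied the limit $m\to\infty$. Fengler et al. (2021) reached sparsity $n^2$ up to logarithms, with $m$ at least of order $s$, both for a combinatorial likelihood search and for nonnegative least squares. They found that local minimization of (1.1) performs better in experiments, and left it without a corresponding guarantee because of its nonconvexity.

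Two questions therefore remain when $s>n$. Does local optimization of (1.1) find the relevant features? How many tasks does it need? We answer both for random spherical designs and a suitable range of $\nu$.

- Computationally, we show that there is a point $\widehat\gamma$ such that $\mathcal L$ strictly increases along every feasible ray that starts at $\widehat\gamma$. Thus $\widehat\gamma$ is the only stationary point. The EM algorithm converges to it from every positive initialization.
- Statistically, we show that $\widehat\gamma$ has exactly the true support, without thresholding, when
$$m\ge C\Big(\frac sn+\frac{\sigma^2}{a}\Big)^2\log d. \tag{1.2}$$
Here $\sigma^2$ is the noise variance and $a$ is the scale of the nonzero prior variances. We also prove a matching lower bound.

For example, suppose that $s=n^{5/4}$, $\sigma^2\le a$ and $d$ is polynomial in $n$. Then (1.2) asks for order $\sqrt n\log d$ tasks, whereas the requirement $m\gtrsim s$ asks for $n^{5/4}$.

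The main difficulty is that $m$ can be much smaller than $n$. The Gaussian negative log-likelihood is convex where $\Sigma_\gamma\preceq2\widehat\Sigma$ (Zwiernik et al., 2017), but this region is empty when $m<n$. We use two observations instead. First, spectral sparsification shows that the family of all matrices $\Sigma_\gamma^{-1}$ has metric entropy nearly linear in $n$. This controls the curvature in directions that are spread over many coordinates. Second, in directions concentrated on a few coordinates, any loss of curvature is bounded by the gradient in those coordinates.

We describe the model in §2 and the algorithm in §3. The results are stated in §4 and proved in §5. Related work and limitations are discussed in §6. The appendix contains the concentration arguments.

**Notation:** For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For an index set $T$ with complement $\bar T$, the vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. The matrix $X_T$ consists of the columns in $T$, and $P_T$ is the orthogonal projection onto their span. We put

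$$\ell=\log d,\qquad \mathcal A(h)=\sum_jh_jx_jx_j^T,\qquad \mathcal A_0(h)=\sum_jh_j\big(x_jx_j^T-I/n\big).$$

The positive constants $C,c$ may differ between occurrences.

## 2. The Multi-Task Model.

The columns $x_j$ are independent and uniform on the unit sphere of $\mathbb R^n$. We observe $X$ and

$$y_i=X\beta_i+e_i,\qquad \beta_i\sim N\big(0,\operatorname{diag}(\gamma^*)\big),\qquad e_i\sim N(0,\sigma^2I),\qquad i=1,\dots,m.$$

The design, coefficients and noise vectors are all independent, and $\sigma=0$ is allowed. The fixed vector $\gamma^*$ has support $S$ of size $s$. Given $X$, each response has covariance $\Sigma^*=\sigma^2I+\mathcal A(\gamma^*)$, whose average eigenvalue is

$$\lambda=\sigma^2+\|\gamma^*\|_1/n.$$

Write $Y=m^{-1/2}(y_1,\dots,y_m)$, so that $\widehat\Sigma=YY^T$. Let $W_\gamma=\Sigma_\gamma^{-1}$ and $G_\gamma=W_\gamma(\Sigma_\gamma-\widehat\Sigma)W_\gamma$. Then

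$$\nabla_j\mathcal L(\gamma)=x_j^TG_\gamma x_j=x_j^TW_\gamma x_j-\|Y^TW_\gamma x_j\|_2^2. \tag{2.1}$$

We call $\gamma\ge0$ *stationary* if $\nabla_j\mathcal L(\gamma)\ge0$ and $\gamma_j\nabla_j\mathcal L(\gamma)=0$ for all $j$. Since $\mathcal L$ is coercive on the orthant, it has a global minimizer, and every minimizer is stationary.

## 3. The EM Algorithm.

The EM step replaces $\gamma_j$ by the posterior second moment of coefficient $j$, averaged over the tasks (Wipf and Rao, 2007). In terms of (2.1), it reads

$$\gamma_j^{t+1}=\varrho_j^t\gamma_j^t,\qquad \varrho_j^t=1-\gamma_j^t\nabla_j\mathcal L(\gamma^t). \tag{3.1}$$

We need two standard properties:

$$0<\frac1{\gamma_j^{t+1}}\le\frac1{\gamma_j^t}+\frac1\nu,\qquad \mathcal L(\gamma^t)-\mathcal L(\gamma^{t+1})\ge\sum_j\big(\varrho_j^t-1-\log\varrho_j^t\big). \tag{3.2}$$

The first follows from $x_j^TW_\gamma x_j\le1/(\nu+\gamma_j)$. For the second, put $\alpha_j=1/\gamma_j$. Up to a constant, $\mathcal L+\sum_j\log\alpha_j$ equals

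$$\log\det\big(\operatorname{diag}(\alpha)+X^TX/\nu\big)+\frac1m\sum_i\min_\beta\Big\{\|y_i-X\beta\|_2^2/\nu+\sum_j\alpha_j\beta_j^2\Big\}.$$

This function is concave in $\alpha$, and its gradient at $\alpha^t$ is $\gamma^{t+1}$. The tangent inequality gives the claim. See Yu et al. (2024) for this view of EM.

## 4. Theoretical Results.

### 4.1. *Assumptions.*

Fix $\kappa\ge1$. Below, $K$ is a sufficiently large absolute constant. The constants $C_0,d_0$ are sufficiently large and $\theta_0$ is sufficiently small, depending only on $\kappa$.

**Assumption 4.1.** We have $d\ge d_0$ and

$$n\ell^K\le s\le\min\{n^2/\ell^K,\ d/2\}.$$

Moreover, $a\le\gamma_j^*\le\kappa a$ for all $j\in S$, and $\sigma^2\le da$.

This covers the range from $n$ to $n^2$ apart from logarithmic factors at its two ends. The next assumption specifies the tuning parameter and the number of tasks.

**Assumption 4.2.** For some $\theta\in[1/\ell,\theta_0]$,

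$$\nu=\sigma^2+\theta\,\frac{sa}n,\qquad m\ge C_0\Big(\frac\lambda{\theta a}\Big)^2\log d.$$

For constant $\theta$, the condition on $m$ is (1.2). The excess of $\nu$ over $\sigma^2$ acts as a regularization parameter. The need for some regularization is already visible for one task and an orthogonal design, where the choice $\nu=\sigma^2$ keeps each irrelevant feature with probability about $0.32$ (Yee and Atchadé, 2015).

### 4.2. *Main Theorems.*

Theorems 4.3–4.5 hold under Assumptions 4.1 and 4.2, on a common event of probability at least $1-1/d$.

#### 4.2.1. *Computational Theory.*

**Theorem 4.3** (Unique Stationary Point)**.** Problem (1.1) has exactly one stationary point $\widehat\gamma$, which is its global minimizer. For every $\gamma\ge0$,

$$\big\langle\nabla\mathcal L(\gamma),\gamma-\widehat\gamma\big\rangle\ge\frac{\lambda^2}4\big\|\Sigma_\gamma^{-1}-\Sigma_{\widehat\gamma}^{-1}\big\|_F^2, \tag{4.1}$$

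and the right-hand side vanishes only at $\gamma=\widehat\gamma$.

PROOF. See §5.3. □

Inequality (4.1) places no sparsity or boundedness restriction on $\gamma$. Every algorithm that converges to a stationary point therefore computes the same estimator. EM needs a further argument, since (3.1) also has fixed points on the boundary that are not stationary.

**Theorem 4.4** (Global Convergence of EM)**.** The iterates (3.1) converge to $\widehat\gamma$ from every $\gamma^0$ with positive entries. If all entries of $\gamma^0/\lambda$ lie in $[d^{-3},d^3]$, then

$$\|\gamma^t-\widehat\gamma\|_2^2\le\lambda^2d^C/\sqrt t\qquad\text{for all }t\ge d^C.$$

PROOF. See §5.4. □

#### 4.2.2. *Statistical Theory.*

**Theorem 4.5** (Exact Support Recovery)**.** We have

$$\operatorname{supp}(\widehat\gamma)=S,\qquad \|\widehat\gamma-\gamma^*\|_\infty\le C\theta a\le a/4.$$

PROOF. See §5.2 and §5.3. □

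Together, Theorems 4.4 and 4.5 show that $\{j:\gamma_j^t>a/2\}=S$ after polynomially many EM steps. The next theorem shows that the number of tasks is optimal.

**Theorem 4.6** (Lower Bound)**.** Suppose that Assumption 4.1 holds, that all nonzero variances equal $a$, and that $m\le\frac14(\lambda/a)^2\log d$. For every estimator, even one that knows $s,a,\sigma$, there is a support of size $s$ that it fails to recover with probability at least $1/2$.

PROOF. See §5.5. □

**Remark 4.7.** If $\sigma^2\le a$, then $\nu$ can be chosen without knowing $s$, $a$ or $\sigma$. Fix $0<c\le\theta_0/(4\kappa)$, and round $c\operatorname{tr}(\widehat\Sigma)/n$ down to a power of two. By Lemma 5.3 below, $\operatorname{tr}(\widehat\Sigma)/n=(1+o(1))\lambda$ with high probability. For large $d$, the result is therefore one of two deterministic values, each with $\theta\in[c/4,4\kappa c]$. The theorems apply to both by a union bound.

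## 5. Proof of Main Results.

We first construct an oracle estimator supported on $S$ and show that it is stationary. This is the primal–dual witness method of Wainwright (2009). Identifying a nonconvex local solution with an oracle estimator through a curvature inequality is also done by Wang et al. (2014) and Loh and Wainwright (2017). Here the inequality has to be proved on the whole orthant.

### 5.1. *Conventions and Preliminary Lemmas.*

Rescale so that $\lambda=1$, and put

$$g=\theta a,\qquad b=a\sqrt s,\qquad r=g\sqrt n,\qquad \delta=\ell^{-K},\qquad E=\widehat\Sigma-\Sigma^*.$$

The assumptions give

$$\frac cd\le a\le\frac ns\le\delta,\quad \frac s{n^2}\le\delta,\quad \frac a\ell\le g\le\theta_0a,\quad \sqrt{\frac\ell m}\le\frac g{\sqrt{C_0}},\quad \frac1{\kappa\ell}\le\nu\le2.$$

We write $u\lessapprox v$ for $u\le C\ell^Cv$. A quantity is *negligible* if its absolute value is at most $C\ell^C\delta^c$, and we denote any such quantity by $\varepsilon$. The exponents in these bounds are absolute and do not depend on $K$. Thus $\varepsilon$ absorbs powers of $\ell$, and for large $K$ and $d$ each of its finitely many occurrences is smaller than any constant we need.

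We use three sparsity scales,

$$k=\lceil\sqrt\delta\,n^2/s\rceil,\qquad k_0=\delta^{1/4}k,\qquad k_1=\lceil\delta n\rceil.$$

Direct substitution shows that

$$r^2/k_0,\quad k_0/k,\quad k/k_1,\quad k_1/n,\quad ks/n^2,\quad r/b\qquad\text{are all negligible.} \tag{5.1}$$

"With high probability" means with probability $1-O(d^{-5})$. We intersect $O(d^2)$ such events. The next three lemmas hold with high probability and are proved in the appendix. Call $h\in\mathbb R^d$ *admissible* if $h_j\ge0$ for all $j\notin S$.

**Lemma 5.1.** The design has the following properties.

(a) If $|T|\le n/\ell$, then $\|X_T^TX_T-I\|\le C\sqrt{|T|\ell/n}$. For every $h$, we have $\|\mathcal A(h)\|\le C(\|h\|_\infty+\ell\|h\|_1/n)$.

(b) If $h$ has at most $s\ell$ nonzero entries, then $\|\mathcal A_0(h)\|_F^2=(1+\varepsilon)\|h\|_2^2$.

(c) If $h$ is admissible, then $\|h\|_2+\|h\|_1/\sqrt s\le C\|\mathcal A(h)\|_F$.

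(d) We have $\|\Sigma^*-I\|\le\varepsilon$, $\|\Sigma^*-I\|_F\le Cb$ and $\|(n/s)\mathcal A(1_S)-I\|\le\varepsilon$.

Let $\mathcal M$ consist of the identity, all $W_\gamma$ with $\gamma\ge0$, all $\mathcal A(\gamma)$ with $\gamma\ge0$ and $\|\mathcal A(\gamma)\|\le\ell^2$, and all $P_T$ with $|T|\le n$. Call a matrix *tame* if it is a sum of at most four terms $tM_1M_2M_3$ with $|t|\le2$ and $M_i\in\mathcal M$.

**Lemma 5.2.** Simultaneously for all tame $B_1,B_2$,

$$|\langle E,B_1^TB_2\rangle|\lessapprox r\big(\|B_1\|_F+\|B_2\|_F+r\big).$$

**Lemma 5.3.** Let $w_j=x_j^TEx_j$ for $j\in S$, and $w_j=0$ otherwise. Then

$$\|w\|_\infty\le g,\qquad \Big|\sum_jw_j\Big|\le\varepsilon b\sqrt n,\qquad \|\mathcal A(w)\|\le\varepsilon,$$

$$|\operatorname{tr}E|\le g\sqrt n,\qquad \|E\|\le C\big(\sqrt{n/m}+n/m\big),\qquad \|E\|_F\le Cn/\sqrt m.$$

The following lemma relates curvature to the gradient. It is a deterministic consequence of Lemmas 5.1 and 5.2, so it applies to points that depend on the data.

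**Lemma 5.4.** Let $\gamma\ge0$ satisfy $\|\Sigma_\gamma-I\|\le\eta\le1/2$, and let $h$ be admissible. Put $V=W_\gamma Y$, $H=\mathcal A(h)$ and $Q=\sum_jh_j^2|\nabla_j\mathcal L(\gamma)|$. Then

$$\big|\|HV\|_F^2-\|H\|_F^2\big|\le(C\eta+\varepsilon)\|H\|_F^2+CQ, \tag{5.2}$$

$$\|P_T\mathcal A(h_{\bar T})V\|_F^2\le\varepsilon\big(\|H\|_F^2+Q\big)\qquad\text{whenever }|T|\le k. \tag{5.3}$$

PROOF. By homogeneity and Lemma 5.1(c), we may assume that $\|H\|_F=1$, $\|h\|_2\le C$ and $\|h\|_1\le C\sqrt s$. For individual coordinates, (2.1) gives

$$\big|\|V^Tx_j\|_2^2-1\big|\le2\eta+|\nabla_j\mathcal L(\gamma)|. \tag{5.4}$$

Next let $f$ be obtained from $h$ by zeroing at most $2k_1$ entries, including the $k$ largest in magnitude. Then $\|f\|_\infty\le C/\sqrt k$, and Lemma 5.1(a) gives $\|\mathcal A(f)\|_F\le C$. By the same lemma and (5.1), the positive and negative parts of $f$ satisfy $\|\sqrt k\mathcal A(f_\pm)\|\le C$. Hence $B=\sqrt kP\mathcal A(f)W_\gamma$ is tame for $P=I$ and for $P=P_T$. Applying Lemma 5.2 to $B^TB$ and dividing by $k$ gives

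$$\|P\mathcal A(f)V\|_F^2=(1+O(\eta))\|P\mathcal A(f)\|_F^2+\varepsilon. \tag{5.5}$$

To prove (5.3), write $h_{\bar T}=h_J+f$, where $J\subseteq\bar T$ indexes its $k_1$ largest entries in magnitude. Lemma 5.1(a) gives $\|P_TX_J\|\le\varepsilon$. By (5.4),

$$\|P_T\mathcal A(h_J)V\|_F^2\le\varepsilon\sum_{j\in J}h_j^2\|V^Tx_j\|_2^2\le\varepsilon(1+Q).$$

Also,

$$\|P_T\mathcal A(f)\|_F\le\sqrt k\|\mathcal A(f)\|\le C\sqrt k\big(k_1^{-1/2}+\ell\sqrt s/n\big)\le\varepsilon.$$

With (5.5), this proves (5.3). The same estimates without $V$ give $\|P_T\mathcal A(h_{\bar T})\|_F\le\varepsilon$.

Now let $T$ index the $k$ largest entries of $h$ in magnitude. Since $\mathcal A(h_T)=P_T\mathcal A(h_T)$, the bounds just proved control the cross terms. Since $X_T$ is a near isometry, we obtain

$$\|HV\|_F^2=\sum_{j\in T}h_j^2\|V^Tx_j\|_2^2+\|\mathcal A(h_{\bar T})V\|_F^2+\varepsilon(1+Q),$$

$$1=\sum_{j\in T}h_j^2+\|\mathcal A(h_{\bar T})\|_F^2+\varepsilon.$$

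Subtracting and using (5.4) and (5.5) proves (5.2). □

### 5.2. *The Oracle Estimator.*

Fix a small constant $\tau\le1/4$, and take $\theta_0\le\tau/4$. Constants in expressions of the form $C\tau$ do not depend on $\tau$. Define

$$\mathcal B=\{\gamma:\ \gamma_{\bar S}=0,\ \|\gamma-\gamma^*\|_\infty\le\tau a\}.$$

Let $\gamma^o$ be the lexicographically first minimizer of $\mathcal L$ on $\mathcal B$, with associated matrices $\Sigma_o,W_o,G_o$. It depends only on $(X_S,Y)$. By Lemma 5.1(d), $\|\Sigma_\gamma-I\|\le2\tau$ throughout $\mathcal B$.

**Lemma 5.5.** For every $\gamma\in\mathcal B$,

$$\langle\nabla\mathcal L(\gamma),\gamma-\gamma^o\rangle\ge\tfrac12\|\mathcal A(\gamma-\gamma^o)\|_F^2.$$

PROOF. Put $h=\gamma-\gamma^o$, $H=\mathcal A(h)$, $W=W_\gamma$ and $V=W_oY$. The resolvent identity gives

$$\langle G_\gamma-G_o,H\rangle=\operatorname{tr}\big(V^TH(W+W\Sigma_oW)HV\big)-\operatorname{tr}(W_oHWH).$$

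The right-hand side is at least $(2-C\tau)\|HV\|_F^2-(1+C\tau)\|H\|_F^2$. By (5.2) at $\gamma^o$, it is therefore at least

$$\tfrac12\|H\|_F^2-C\sum_jh_j^2|\nabla_j\mathcal L(\gamma^o)|.$$

Optimality over a box holds coordinatewise, so $\langle G_o,H\rangle=\sum_j|h_j||\nabla_j\mathcal L(\gamma^o)|$. This absorbs the negative term, because $|h_j|\le2\tau a\le\varepsilon$. □

We next compare $\gamma^o$ with an explicit approximate solution.

**Lemma 5.6.** With high probability, $\|\Sigma_o-I\|\le\varepsilon$ and $\|G_o\|_F\le Cgn/\sqrt\ell$. If $x$ is uniform on the sphere and independent of $(X_S,Y)$, then $|x^TG_ox-g|\le g/2$ with high probability.

PROOF. Let $\bar\gamma=\gamma^*+w-g1_S$. Then $\|\bar\gamma-\gamma^*\|_\infty\le2g\le\tau a/2$, so $\bar\gamma\in\mathcal B$. Since $\nu-\sigma^2=gs/n$,

$$\Sigma_{\bar\gamma}-\Sigma^*=\mathcal A(w)-g\mathcal A_0(1_S).$$

By Lemmas 5.1 and 5.3, this matrix has negligible operator norm. It lies within Frobenius distance $\varepsilon b$ of $\mathcal A_0(w-g1_S)$, whose Frobenius norm is at most $Cb$.

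*Step 1: a linearization.* Suppose that $\gamma\ge0$ satisfies $\|\Sigma_\gamma-I\|\le\varepsilon$ and $\|\Sigma_\gamma-\Sigma_{\bar\gamma}\|_F\le\varepsilon b$. Let $u$ be supported on $S$ with $\|u\|_\infty\le a$, and let $H$ be either $\mathcal A(u)$ or $\mathcal A_0(u)$. We claim that

$$\langle G_\gamma,H\rangle=-g\sum_ju_j+\varepsilon b(b+\|H\|_F). \tag{5.7}$$

Write $W=W_\gamma$, so that $\|W-I\|\le\varepsilon$ and $\|W-I\|_F\le Cb$. Polarizing Lemma 5.1(b) gives

$$\langle\Sigma_\gamma-\Sigma^*,WHW\rangle=\langle w-g1_S,u\rangle+\varepsilon b(b+\|H\|_F).$$

Next, $WHW-H=(W-I)HW+H(W-I)$, and the matrices $W-I$, $HW$ and $H$ are tame. Lemma 5.2 and the bound on $\operatorname{tr}E$ give

$$\langle E,WHW\rangle=\langle w,u\rangle+\varepsilon b(b+\|H\|_F).$$

The difference of these two displays is (5.7).

*Step 2: distance to $\bar\gamma$.* Take $\gamma=\bar\gamma$, $u=\bar\gamma-\gamma^o$ and $H=\mathcal A(u)$. Then $g|\sum_ju_j|=g|\operatorname{tr}H|\le r\|H\|_F$. Lemma 5.5 and (5.7) give $\|H\|_F^2\le\varepsilon b(b+\|H\|_F)$, and hence $\|H\|_F\le\varepsilon b$. Lemma 5.1(c) gives $\|u\|_2\le\varepsilon a\sqrt s$ and $\|u\|_1\le\varepsilon as\le\varepsilon n$. By Lemma 5.1(a), $\|H\|\le\varepsilon$. Thus $\|\Sigma_o-I\|\le\varepsilon$, and (5.7) also applies at $\gamma^o$.

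*Step 3: the trace of $G_o$.* Let $J\subseteq S$ be the set of coordinates whose box constraints are inactive at $\gamma^o$. On $S\setminus J$ we have $|u_j|\ge\tau a/2$, so $|J|\ge s/2$. On $J$ we have $x_j^TG_ox_j=0$. Applying (5.7) to $\mathcal A_0(a1_J)$ yields

$$-a|J|\operatorname{tr}(G_o)/n=-ga|J|+\varepsilon a^2s.$$

Therefore $\operatorname{tr}(G_o)/n=(1+\varepsilon)g$.

*Step 4: an independent column.* Since $G_o=W_o(\Sigma_o-\Sigma^*-E)W_o$, Lemma 5.3 gives

$$\|G_o\|_F\le C(b+n/\sqrt m)\le Cgn/\sqrt\ell,\qquad \|G_o\|\le C\big(b+\sqrt{n/m}+n/m\big).$$

By the Hanson–Wright inequality on the sphere, with high probability

$$\Big|x^TG_ox-\frac{\operatorname{tr}G_o}n\Big|\le\frac Cn\big(\sqrt\ell\|G_o\|_F+\ell\|G_o\|\big)\le\varepsilon g+C\sqrt{\ell/m}.$$

This is at most $g/4$ when $C_0$ is large. □

To show that all the box constraints are inactive, we use a leave-one-out argument in the manner of El Karoui et al. (2013).

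**Lemma 5.7.** With probability $1-O(d^{-3})$, we have $\|\gamma^o-\gamma^*\|_\infty\le Cg$, where $C$ does not depend on $\theta_0$.

PROOF. Fix $j\in S$, and write $x=x_j$ and $Y=Y'+x\xi^T$. Here $Y'$ omits the contribution of feature $j$, and $\xi\sim N(0,\gamma_j^*I_m/m)$. Let $\gamma'$ be the oracle estimator for the data $Y'$ and the support $S\setminus\{j\}$, with the same $\nu$. Denote its matrices by $W',G'$. These objects are independent of $(x,\xi)$. The parameters of the reduced problem differ from the original ones by factors $1+O(1/s)$. This does not affect the preceding proofs, so Lemmas 5.3 and 5.6 apply to it.

Let $\widetilde\gamma\in\mathcal B$ be obtained from $\gamma'$ by setting coordinate $j$ to $\gamma_j^*$. Put

$$u=W'x,\qquad z=Y'\xi,\qquad \omega=(1+\gamma_j^*x^Tu)^{-1},\qquad \phi=\omega\gamma_j^*.$$

Then $W_{\widetilde\gamma}=W'-\phi uu^T$. Expanding the definition of $G_{\widetilde\gamma}$ gives

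$$G_{\widetilde\gamma}-G'=\zeta uu^T-up^T-pu^T,$$

where

$$p=\phi G'x+\omega W'z,\qquad \zeta=\phi^2x^TG'x+\omega^2(\gamma_j^*-\|\xi\|_2^2)+2\omega\phi\,u^Tz.$$

By Lemma 5.6 and the independence of $x$, with high probability

$$|x^TG'x|\le2g,\qquad \|G'x\|_2\le Cg\sqrt n,\qquad \max_{i\in S\setminus\{j\}}|x_i^Tu|\le C\sqrt{\ell/n}.$$

In particular, $\|Y'^Tu\|_2^2=x^TW'x-x^TG'x\le C$. Lemma 5.3 gives $\|Y'\|_F^2\le2n$ and $\|Y'\|^2\le C(1+n/m)\le Cn/\ell$. Gaussian concentration for $\xi$ then gives

$$|\gamma_j^*-\|\xi\|_2^2|+|u^Tz|\le Cg,\qquad \|z\|_2\le C\sqrt{an/m}.$$

It follows that $|\zeta|+|p^Tx|\le Cg$ and $\|p\|_2^2\le Cg^2an/\ell$. Consequently $|x^TG_{\widetilde\gamma}x|\le Cg$, and

$$\sum_{i\in S\setminus\{j\}}\big(x_i^T(G_{\widetilde\gamma}-G')x_i\big)^2\le Cg^2\frac{s\ell^2}{n^2}+C\frac\ell n\cdot\frac sn\|p\|_2^2\le Cg^2.$$

Let $h=\widetilde\gamma-\gamma^o$. Optimality of $\gamma'$ on its box gives $\sum_{i\ne j}h_ix_i^TG'x_i\le0$. Lemmas 5.5 and 5.1(c) now yield

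$$c\|h\|_2^2\le\langle\nabla\mathcal L(\widetilde\gamma),h\rangle\le Cg\|h\|_2.$$

Hence $|\gamma_j^*-\gamma_j^o|\le\|h\|_2\le Cg$. A union bound over $j$ completes the proof. □

Choose $\theta_0$ so small that $Cg<\tau a$. Then $\gamma^o$ has support $S$, and none of its box constraints is active. Applying Lemma 5.6 to each $x_j$ with $j\notin S$, we obtain

$$\nabla_j\mathcal L(\gamma^o)=0\quad(j\in S),\qquad g/2\le\nabla_j\mathcal L(\gamma^o)\le2g\quad(j\notin S). \tag{5.8}$$

### 5.3. *Proof of Theorems 4.3 and 4.5.*

Fix any $\gamma\ge0$, and put

$$h=\gamma-\gamma^o,\quad W=W_\gamma,\quad N=W_o-W,\quad R=\widehat\Sigma-\Sigma_o,\quad \Phi(\gamma)=\langle\nabla\mathcal L(\gamma),h\rangle.$$

We prove that $\Phi(\gamma)\ge\|N\|_F^2/4$. The identities $W\mathcal A(h)=N\Sigma_o$ and $W\mathcal A(h)W=N-N\Sigma_oN$ give

$$\Phi(\gamma)=\|\Sigma_o^{1/2}NY\|_F^2-\langle R,N\rangle. \tag{5.9}$$

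Since $\|\Sigma_o-\Sigma^*\|\le\varepsilon$, Lemma 5.2 and (5.1) imply that, for all tame $B_1,B_2$,

$$|\langle R,B_1^TB_2\rangle|\le\varepsilon\big(\|B_1\|_F^2+\|B_2\|_F^2+k_0\big). \tag{5.10}$$

In particular, the first term in (5.9) is at least $(1-\varepsilon)\|N\|_F^2-\varepsilon k_0$.

We will separate the large coordinates of $h$ from the others. For $T\subseteq\{j:h_j>0\}$, define

$$H_1=\mathcal A(h_{\bar T}),\quad \Sigma_1=\Sigma_o+H_1,\quad W_1=\Sigma_1^{-1},\quad N_1=W_o-W_1,\quad N_2=W_1-W.$$

Then $N=N_1+N_2$ and $N_1=W_oH_1W_o-W_oH_1W_1H_1W_o$. By (5.8),

$$-\langle R,W_oH_1W_o\rangle=\langle\nabla\mathcal L(\gamma^o),h_{\bar T}\rangle\ge0.$$

Therefore

$$\Phi(\gamma)\ge\|\Sigma_o^{1/2}NY\|_F^2+\langle R,W_oH_1W_1H_1W_o\rangle-\langle R,N_2\rangle. \tag{5.11}$$

**Case 1: $\|N\|_F^2\ge n/\ell^3$.** Apply (5.10) with $B_1=I$ and $B_2=N$. Then (5.9) gives $\Phi(\gamma)\ge(1-\varepsilon)\|N\|_F^2$.

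**Counting Large Coordinates:** In the remaining cases, $\|N\|_F^2<n/\ell^3$. Let $P$ project onto the eigenvectors of $\Sigma_\gamma$ with eigenvalue above $2$, and let $q$ be its rank. Each such unit eigenvector $v$ has $v^TNv\ge1/3$. Hence $q\le9\|N\|_F^2$. By Lemma 5.1(a), the eigenvalues of $X_J^TX_J$ lie in $[1/2,2]$ whenever $|J|\le4q+1$. Define

$$T_0=\{j:\|Px_j\|_2^2>1/2\},\qquad T_1=\{j:h_j>8\}.$$

A set $J\subseteq T_0$ of size $4q+1$ would satisfy $|J|/2<\|PX_J\|_F^2\le2q$, which is impossible. A set $J\subseteq T_1$ of size $q+1$ would give $\Sigma_\gamma$ at least $q+1$ eigenvalues above $4$. Thus $|T_0|\le4q$ and $|T_1|\le q$. Moreover,

$$\sum_{j\notin T_0}\gamma_j\le2\operatorname{tr}\big((I-P)\Sigma_\gamma\big)\le4n.$$

Take $T=T_1$. Then $\|h_{\bar T}\|_\infty\le8$ and $\|h_{\bar T}\|_1\le Cn$, so $\|\Sigma_1\|\le C\ell$ by Lemma 5.1(a). The matrix $N_2$ has rank at most $q$ and norm at most $1/\nu$. Since $H_1=\Sigma_o(N-N_2)\Sigma_1$, we conclude that

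$$|T_1|+\|\mathcal A(h_{\bar T_1})\|_F^2\lessapprox\|N\|_F^2. \tag{5.12}$$

**Case 2: $k_0\le\|N\|_F^2<n/\ell^3$.** Keep $T=T_1$, and factor

$$W_oH_1W_1H_1W_o=(H_1W_o)^T(W_1H_1W_o),\qquad N_2=(P_TW_1)^T(I-\Sigma_1W).$$

All four factors are tame. The last two have rank at most $|T|$, because $I-\Sigma_1W=\mathcal A(h_T)W$. By (5.12), each factor has Frobenius norm $\lessapprox\|N\|_F$. Hence (5.10) and (5.11) give $\Phi(\gamma)\ge(1-\varepsilon)\|N\|_F^2$.

**Case 3: $\|N\|_F^2<k_0$.** Now take $T=\{j:h_j>\tau\}$, and redefine $H_1,\Sigma_1,W_1,N_1,N_2$ accordingly. By (5.12) and Lemma 5.1(c),

$$|T|\lessapprox k_0,\qquad \|h_{\bar T}\|_2^2\lessapprox k_0,\qquad \|h_{\bar T}\|_1\lessapprox\sqrt{sk_0}\le\varepsilon n.$$

In particular, $|T|\le k$. Negative entries of $h$ have magnitude at most $2\kappa a\le\tau$, so Lemma 5.1(a) gives $\|H_1\|\le C\tau$.

Write $h_{\bar T}=h_J+f$, where $J\subseteq\bar T$ indexes its $k_1$ largest entries in magnitude. Lemma 5.1(a) and (5.1) give $\|P_TX_J\|\le\varepsilon$ and $\|\mathcal A(f)\|\le\varepsilon$. Hence $\|P_TH_1\|\le\varepsilon$, and so

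$$\|P_T(W_1-I)\|=\|P_T(I-\Sigma_1)W_1\|\le\varepsilon. \tag{5.13}$$

Put $V=W_oY$ and $\mu=\|H_1\|_F$. By (5.8), Lemma 5.4 applies to $\gamma^o$ and $h_{\bar T}$ with negligible $\eta$ and $Q\le\varepsilon\mu^2$. It gives

$$\|H_1V\|_F=(1+\varepsilon)\mu,\qquad \|P_TH_1V\|_F\le\varepsilon\mu.$$

Since $N_1Y=W_1H_1V$, it follows that

$$\|N_1Y\|_F\ge(1-C\tau)\mu,\qquad \|P_TN_1Y\|_F\le\varepsilon\mu. \tag{5.14}$$

The middle term in (5.11) equals

$$\operatorname{tr}(V^TH_1W_1H_1V)-\operatorname{tr}(W_oH_1W_1H_1)\ge-C\tau\mu^2. \tag{5.15}$$

It remains to treat $N_2$, which vanishes if $T$ is empty. By the Woodbury identity,

$$N_2=W_1X_TMX_T^TW_1,\qquad M=\big(\operatorname{diag}(1/h_j)_{j\in T}+X_T^TW_1X_T\big)^{-1}.$$

Let $M_0=\operatorname{diag}(h_j/(1+h_j))_{j\in T}$. By (5.13) and Lemma 5.1(a), $\|M-M_0\|\le\varepsilon$ and $\|W_1X_T-X_T\|\le\varepsilon$. Put $D^2=\mu^2+\|M_0\|_F^2$, and note that $|T|\le4D^2/\tau^2$.

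By (5.4) and (5.8), every row of $X_T^TV$ has norm $1+\varepsilon$. By (5.14), the matrix $X_T^TW_1Y=X_T^TV-X_T^TN_1Y$ is within Frobenius distance $\varepsilon\mu$ of $X_T^TV$. Consequently,

$$\langle\widehat\Sigma,N_2\rangle=\operatorname{tr}M_0+\varepsilon D^2,\qquad \langle\Sigma_o,N_2\rangle=\operatorname{tr}M_0+\varepsilon D^2,$$

$$\|N_2Y-X_TM_0X_T^TV\|_F\le\varepsilon D.$$

The first line gives $|\langle R,N_2\rangle|\le\varepsilon D^2$. The matrix $X_TM_0X_T^TV$ has Frobenius norm $(1+\varepsilon)\|M_0\|_F$. By (5.14), its inner product with $N_1Y$ is at most $\varepsilon D^2$ in magnitude. Hence $\|NY\|_F^2\ge(1-C\tau)D^2$.

Substituting these bounds and (5.15) into (5.11) gives $\Phi(\gamma)\ge(1-C\tau)D^2$. On the other hand,

$$\|N\|_F\le\|N_1\|_F+\|N_2\|_F\le(1+C\tau)\sqrt2\,D.$$

For small $\tau$, this proves $\Phi(\gamma)\ge\|N\|_F^2/4$.

**Uniqueness:** If $\gamma$ is stationary, then $\Phi(\gamma)=-\langle\nabla\mathcal L(\gamma),\gamma^o\rangle\le0$, so $N=0$. In turn, $N=0$ implies $\mathcal A(h)=0$, and then $h=0$ by Lemma 5.1(c). Thus $\widehat\gamma=\gamma^o$ is the only stationary point, which proves Theorem 4.3. Theorem 4.5 follows from Lemma 5.7. □

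### 5.4. *Proof of Theorem 4.4.*

Let $\alpha_j^t=1/\gamma_j^t$. By (3.1),

$$\alpha_j^{t+1}-\alpha_j^t=\frac{\nabla_j\mathcal L(\gamma^t)}{\varrho_j^t}=\nabla_j\mathcal L(\gamma^t)+(\alpha_j^{t+1}-\alpha_j^t)(1-\varrho_j^t).$$

This increment has magnitude at most $B=1/\nu+\|\widehat\Sigma\|/\nu^2\le d^2$. If it is positive, this follows from (3.2). Otherwise $\varrho_j^t\ge1$, and it follows from (2.1).

Consider the potential $\Psi(\gamma)=\sum_j(\widehat\gamma_j/\gamma_j+\log\gamma_j)$, which is the usual one for mirror descent with a logarithmic barrier. Since $\log\varrho\le\varrho-1$ and $\widehat\gamma_j\le1$,

$$\Psi(\gamma^{t+1})-\Psi(\gamma^t)\le-\Phi(\gamma^t)+B\sum_j|1-\varrho_j^t|.$$

The function $\varphi(\varrho)=\varrho-1-\log\varrho$ satisfies $|1-\varrho|\le C(\sqrt{\varphi(\varrho)}+\varphi(\varrho))$. Let $D_0=\mathcal L(\gamma^0)-\mathcal L(\widehat\gamma)$. Summing over the iterations and using (3.2) and Cauchy–Schwarz, we get

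$$\sum_{i<t}\Phi(\gamma^i)\le\Psi(\gamma^0)+d\log\big(\|\alpha^0\|_\infty+t/\nu\big)+CB\big(\sqrt{dtD_0}+D_0\big).$$

Hence some $i<t$ has $\Phi(\gamma^i)\le A/\sqrt t$, where $A$ does not depend on $t$. Under the stated bounds on $\gamma^0$, we may take $A\le d^C$.

We now pass to the last iterate. For $\gamma\ge0$, put $H=\mathcal A(\gamma-\widehat\gamma)$. If $\Phi(\gamma)\le1/64$, then (4.1) gives $\|\Sigma_\gamma\|\le2$ and $\|H\|_F^2\le C\Phi(\gamma)$. Along the segment from $\gamma$ to $\widehat\gamma$, the second derivative of $\mathcal L$ is at least $-\|H\|_F^2/\nu^2$. Therefore

$$\mathcal L(\gamma)-\mathcal L(\widehat\gamma)\le C\ell^2\Phi(\gamma).$$

Since EM decreases $\mathcal L$, we obtain $\mathcal L(\gamma^t)-\mathcal L(\widehat\gamma)\le C\ell^2A/\sqrt t$ once $\sqrt t\ge64A$.

Finally, take any $\gamma\ge0$ and consider $u\mapsto\mathcal L(\widehat\gamma+u(\gamma-\widehat\gamma))$. By (4.1), its derivative is nonnegative on $[0,1]$, and is at least $cu\|H\|_F^2$ when $u\|H\|_F\le1$. Integrating and using Lemma 5.1(c) gives

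$$\mathcal L(\gamma)-\mathcal L(\widehat\gamma)\ge c\min\{1,\|\gamma-\widehat\gamma\|_2^2\}.$$

Both claims follow. □

### 5.5. *Proof of Theorem 4.6.*

We use Fano's inequality, as do Tang and Nehorai (2010) and Ramesh et al. (2021). Fix a set $S_0$ of size $s-1$, and let $S=S_0\cup\{j\}$ with $j$ uniform outside $S_0$. Put $\Sigma_0=\sigma^2I+a\mathcal A(1_{S_0})$. By Lemma 5.1(d), $\Sigma_0\succeq(\lambda/2)I$ with high probability. On this event, $u_j=ax_j^T\Sigma_0^{-1}x_j\le2a/\lambda$.

Given $X$ and $j$, the Kullback–Leibler divergence of the data from $N(0,\Sigma_0)^{\otimes m}$ is

$$\frac m2\big(u_j-\log(1+u_j)\big)\le\frac{ma^2}{\lambda^2}\le\frac\ell4.$$

The conditional error probability is therefore at least $1-(\ell/4+\log2)/\log(d/2)$, which exceeds $2/3$ for large $d$. Averaging over $X$ and choosing the worst $j$ proves the theorem. □

## 6. Discussion.

The closest results are those of Fengler et al. (2021) and Khanna and Murthy (2022). Ours differ from theirs in three ways.

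(i) Their likelihood guarantees apply to global optimizers under constraints on the sparsity or on the nonzero variances. Theorem 4.3 covers all stationary points, and Theorem 4.4 covers the iterates of EM.

(ii) Our number of tasks matches a lower bound. When $\sigma^2\le a$, it is of order $(s/n)^2\log d$, which is $o(s)$ throughout Assumption 4.1. The guarantee of Fengler et al. for nonnegative least squares needs at least order $s$ tasks.

(iii) They use the true noise variance in the likelihood, whereas we use the larger value in Assumption 4.2. Treating $\nu$ as a tuning parameter is already proposed by Wipf and Rao (2007). We make no claim for $\nu=\sigma^2$.

Ramesh et al. (2021) obtained the order $(s/n)^2\log d$ with a closed-form estimator when each task has its own independent design. In that model, interference between features averages out over the tasks. With a common design it does not. To our knowledge, Theorem 4.5 is the first guarantee of this order for a common design with $s$ up to nearly $n^2$.

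Equation (5.8) explains the role of $\nu$. Its excess over $\sigma^2$ makes the gradient of order $g=n(\nu-\sigma^2)/s$ on every irrelevant coordinate. The effect resembles an $\ell_1$ penalty of size $g$, although (1.1) has no penalty term.

## 7. Conclusion.

With a suitable noise parameter, multi-task sparse Bayesian learning recovers up to nearly $n^2$ relevant features from $n$ observations per task, using an order-optimal number of tasks. Its objective has a single stationary point, and EM identifies the support in polynomially many steps.

Our proof assumes a real spherical design, Gaussian coefficients, and nonzero variances of comparable size. We have not optimized the logarithmic margins in Assumption 4.1 or the polynomial in Theorem 4.4. Structured designs, widely varying variances, and joint estimation of $\nu$ remain open.

## APPENDIX A: CONCENTRATION RESULTS

### A.1. Proof of Lemma 5.1.

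The first part of (a) is the standard restricted isometry bound for independent spherical columns (Vershynin, 2012). For the second part, sort $|h|$ and split it into blocks of size $\lfloor n/\ell\rfloor$. Each block contributes at most a constant times its largest entry. These largest entries sum to at most $\|h\|_\infty+C\ell\|h\|_1/n$.

Part (b) is known with better logarithmic factors (Adamczak et al., 2011; Fengler and Jung, 2019). We include a short proof of the version we need. Put $p=\lfloor s\ell\rfloor$, and let $\Lambda$ be the supremum of $\|\mathcal A_0(h)\|_F$ over $p$-sparse unit vectors. Call a unit vector *flat* if its nonzero entries have equal magnitude.

Let $u,v$ be flat with disjoint supports, where $v$ has the larger support, of size $q\le p$. Condition on the traceless matrix $M=\mathcal A_0(u)$. For $j\in\operatorname{supp}(v)$, the variables $x_j^TMx_j$ are independent and centered, with subexponential norm at most $C\|M\|_F/n$. There are at most $(3d)^{2q}$ pairs $(u,v)$. Bernstein's inequality and a union bound give

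$$|\langle\mathcal A_0(u),\mathcal A_0(v)\rangle|\le C\sqrt q\,\ell\,\|M\|_F/n\le\varepsilon\Lambda.$$

By its level-set decomposition, every unit vector is a nonnegative combination of flat vectors supported within its support, with total weight at most $C\sqrt\ell$. So the bound $\varepsilon\Lambda$ extends to all pairs of $p$-sparse unit vectors with disjoint supports. Averaging over random bipartitions of the support bounds the off-diagonal part of $\|\mathcal A_0(h)\|_F^2$ by $\varepsilon\Lambda\|h\|_2^2$. The diagonal part is $(1-1/n)\|h\|_2^2$. Thus $\Lambda^2\le1+\varepsilon\Lambda$, so $\Lambda\le2$ and (b) follows.

For (c), we use nonnegativity through the trace, as in Fengler et al. (2021). Since $h$ is admissible,

$$\|h\|_1\le\operatorname{tr}\mathcal A(h)+2\|h_S\|_1\le\sqrt n\|\mathcal A(h)\|_F+2\sqrt s\|h\|_2.$$

Sorting $h$ into blocks of size $p$ and using (b) gives

$$\|h\|_2\le2\|\mathcal A_0(h)\|_F+5\|h\|_1/\sqrt p.$$

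These inequalities imply (c), because $\|\mathcal A_0(h)\|_F\le\|\mathcal A(h)\|_F$ and $n\le s\le2p/\ell$.

For (d), fix weights $v_j\in[0,\kappa]$ supported on $S$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|\mathcal A_0(v)\|\le C\sqrt{s/n}$ with probability at least $1-e^{-n}$. Apply this to $\gamma^*/a$ and to $1_S$, noting that $\Sigma^*-I=\mathcal A_0(\gamma^*)$. The Frobenius bound follows from (b). □

### A.2. Proof of Lemma 5.2.

Let $\mathcal N(\mathcal F,u)$ denote the covering number of a set of matrices at radius $u$ in operator norm. We use three published results.

1. (Batson et al., 2012.) For $\gamma\ge0$ and $0<\eta<1$, there is $\gamma'\ge0$ with at most $Cn/\eta^2$ nonzero entries such that $(1-\eta)\mathcal A(\gamma)\preceq\mathcal A(\gamma')\preceq(1+\eta)\mathcal A(\gamma)$.

2. (Warren, 1968.) A family of $p\ge q$ real polynomials of degree at most $n$ in $q$ variables has at most $(Cnp/q)^q$ sign patterns.

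3. (Krahmer et al., 2014, Theorem 3.1, combined with Dudley's bound.) Let $\mathcal F$ have operator norm radius $D$ and Frobenius radius $D_F$. For $t\ge1$, put
$$U=\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,u)}\,du+\sqrt t\,D.$$
If $z$ is a standard Gaussian vector, then with probability at least $1-2e^{-t}$,
$$\sup_{F\in\mathcal F}\big|\|Fz\|_2^2-\|F\|_F^2\big|\le CU(U+D_F).$$

Condition on a design satisfying Lemma 5.1. Every member of $\mathcal M$ has norm at most $\ell^2$. Fix $u\in[d^{-2},1]$, and apply the first result with $\eta=u/(4\ell^2)$. It approximates each $W_\gamma$ and each $\mathcal A(\gamma)$ in $\mathcal M$ to within $u/2$, using $q\lessapprox n/u^2$ columns. We may assume that $q\le d$. There are at most $d^q$ choices of these columns.

For each choice, the matrix entries are ratios of polynomials of degree at most $n$ in the $q$ weights, with positive denominators. Compare every entry with a grid of spacing $u/(2n)$ on $[-2\ell^2,2\ell^2]$. This involves at most $d^C$ polynomials, so the second result allows at most $d^{Cq}$ patterns. Two matrices with the same pattern are within $u/2$ of each other. There are also at most $(d+1)^n$ projections in $\mathcal M$. Hence

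$$\log\mathcal N(\mathcal M,u)\lessapprox n/u^2.$$

Let $\mathcal T$ be the set of sums and differences of two tame matrices. Its members are Lipschitz functions of boundedly many scalars and members of $\mathcal M$, with Lipschitz constant and norm $\lessapprox1$. The same entropy bound therefore holds for $\mathcal T$ when $u\ge1/n$. For smaller $u$, use the volume bound $n^2\log(C\ell^6/u)$. The entropy integral of $\mathcal T$ is thus $\lessapprox\sqrt n$.

Write $Y=m^{-1/2}(\Sigma^*)^{1/2}Z$, where $Z$ has independent standard Gaussian entries. Apply the third result with $t=10\ell$ to

$$\mathcal F_\rho=\big\{m^{-1/2}I_m\otimes B(\Sigma^*)^{1/2}:\ B\in\mathcal T,\ \|B\|_F\le\rho\big\}.$$

Here $U\lessapprox\sqrt{n/m}\le r$ and $D_F\le2\rho$. Hence $|\langle E,B^TB\rangle|\lessapprox r(\rho+r)$ for all such $B$. Take a union bound over the $O(\ell)$ relevant radii $\rho=2^ir$, $i\ge0$. Applying the result to $B_1+B_2$ and $B_1-B_2$ proves the lemma. □

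### A.3. Proof of Lemma 5.3.

Condition on a design satisfying Lemma 5.1. For any fixed symmetric $M$, the Hanson–Wright inequality gives, with high probability,

$$|\langle E,M\rangle|\le C\sqrt{\ell/m}\,\|M\|_F\le g\|M\|_F.$$

Taking $M=x_jx_j^T$ and $M=I$ bounds $\|w\|_\infty$ and $\operatorname{tr}E$. Taking $M=\mathcal A(1_S)$ gives $|\sum_jw_j|\le2gs/\sqrt n\le\varepsilon b\sqrt n$.

The bound on $\|E\|$ is the standard Gaussian covariance bound (Vershynin, 2012). It implies the Frobenius bound when $m\ge n$. When $m<n$, use $\|E\|_F\le\sqrt m\|\widehat\Sigma\|+2\sqrt n\le Cn/\sqrt m$.

Finally, $\mathcal A(w)$ is the average of $m$ independent copies of

$$Z=\sum_{j\in S}\zeta_jx_jx_j^T,\qquad \zeta_j=(x_j^Ty)^2-x_j^T\Sigma^*x_j,\qquad y\sim N(0,\Sigma^*).$$

For $u$ supported on $S$, Lemma 5.1(b) gives

$$\operatorname{Var}\Big(\sum_ju_j\zeta_j\Big)\le C\|\mathcal A(u)\|_F^2\le C\Big(\|u\|_2^2+\frac{(\sum_ju_j)^2}n\Big).$$

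Thus $\operatorname{Cov}(\zeta)\preceq C(I+11^T/n)$, and so

$$\mathbb EZ^2\preceq C\big(\mathcal A(1_S)+\mathcal A(1_S)^2/n\big)\preceq C(s/n)I.$$

Also, $\|Z\|\le2(s/n)\max_j|\zeta_j|$ has subexponential norm at most $C\ell s/n$.

We now use the subexponential matrix Bernstein inequality (Koltchinskii et al., 2011, Proposition 2). If $\|\mathbb EZ^2\|\le v^2$ and $\|Z\|$ has subexponential norm at most $U$, then with probability at least $1-e^{-t}$ the average has norm at most

$$C\Big(v\sqrt{\frac{t+\log2n}m}+U\log(2+U/v)\,\frac{t+\log2n}m\Big).$$

Since $m\ge(s/n)^2$, taking $t=10\ell$ gives

$$\|\mathcal A(w)\|\lessapprox\sqrt{\frac s{nm}}+\frac s{nm}\le\varepsilon.\qquad\square$$
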